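\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Htwo}{\mathrm{H}_2}
\newcommand{\Hoo}{\mathrm{H}_\infty}
\newcommand{\bits}[1]{\{0,1\}^{#1}}

\title{How Many Key Bits Does Masking Need \\ against a Quantum Attacker?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An $n$-bit string with $t$ bits of entropy can be made $\eps$-close to uniform by xor'ing a mask that is derived from a short secret key, with no public coins. Fehr and Schaffner proved that small-bias masks achieve this even against a quantum attacker. Write $\Lambda=n-t+2\log(1/\eps)$. The best known small-bias sets then give keys of $\Lambda+\min\{\log n,\,2\log(n/\Lambda)\}+O(1)$ bits. We ask how short the key can be if the mask is arbitrary.

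For $n-t\ge1$, $\eps\le2^{-14}$ and $\Lambda\le n$, we prove that $\Lambda+\log(n/\Lambda)-O(1)$ bits are necessary, even against a classical attacker and in every finite abelian group. For xor masks we match this bound up to an additive constant, against a quantum attacker, whenever $n-t\ge C\log n\,\log^2(n/\eps)$ for an absolute constant $C$. Our masks have large bias, and when $\Lambda=o(n)$ they are asymptotically smaller than the known small-bias sets for the same task, including those on the Gilbert--Varshamov bound. They are computable in polynomial time from a public string of $O(n)$ bits that is chosen at random once and for all. As applications we determine, in the corresponding range and up to an additive constant, the key length of entropically secure xor ciphers and of length-preserving Pauli ciphers against an entangled attacker.
\end{abstract}

\section{Introduction}

Masking is the simplest way to hide a string $X\in\bits n$ about which an attacker has partial information. One expands a secret key $K$ to an $n$-bit string $a(K)$ and outputs $X\oplus a(K)$. The aim is that the result is $\eps$-close to uniform, from the attacker's point of view, whenever her entropy in $X$ is at least $t$. The classical security of masking with a $\delta$-biased set~\cite{NN93} goes back to Russell and Wang~\cite{RW02} and to Dodis and Smith~\cite{DS05,DS05tcc}. Fehr and Schaffner~\cite{FS08} proved that the error is at most $\delta\cdot2^{(n-t)/2}$ also when the attacker holds quantum information. Throughout, we write
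\[
\Delta=n-t\qquad\text{and}\qquad\Lambda=\Delta+2\log(1/\eps),
\]
so that their theorem calls for bias $\delta=2^{-\Lambda/2}$.

The resulting key length is stated in~\cite{FS08} as $\Lambda+2\log n+O(1)$. The term that depends on $n$ comes from the size of the $\delta$-biased set. A random set, which meets the Gilbert--Varshamov bound $O(n/\delta^2)$, reduces it to $\log n$. The sets of Alon et al.~\cite{AGHP92}, of size $O(n^2/(\delta\log(1/\delta))^2)$, reduce it to $2\log(n/\Lambda)$. To our knowledge nothing better is known. In the other direction, the linear-programming bound~\cite{MRRW77,AGHP92,Alon09} shows that a $\delta$-biased set has size $\Omega(n/(\delta^2\log(1/\delta)))$, which corresponds to the term $\log(n/\Lambda)$. The gap is a long-standing problem in coding theory; see~\cite{HMZ26} for its status. Other constructions avoid the extra term by giving up masking or by sending a long random string with the ciphertext~\cite{DS05tcc,DD10,TS22}.

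Small bias, however, is only a sufficient condition. This suggests a question that does not seem to have been asked: \emph{how long must the key of a mask be, if the mask may be anything at all?} The known lower bounds for entropically secure encryption~\cite{DS05tcc,DD10} and for general extractors~\cite{RT00} do not show any overhead that grows with $n$ when $\Delta$ and $\eps$ are fixed.

We prove that the answer is
\[
\Lambda+\log(n/\Lambda)\pm O(1)
\]
for $\eps\le2^{-14}$, $\Lambda\le n$ and $\Delta\ge C\log n\,\log^2(n/\eps)$. The lower bound holds for all $\Delta\ge1$, for classical attackers, and for masks in any finite abelian group. The upper bound holds for quantum attackers. Thus the size given by the linear-programming bound, which is not known to be attainable for small-bias sets, is the true size of masks in this range. For example, if $\Delta=\sqrt n$ and $\eps$ is constant, both known constructions spend $\log n$ extra key bits, and the right number is $\frac12\log n$. We are not aware of such an upper bound even for classical attackers. The construction is efficient but not fully explicit: it uses a fixed public string of $O(n)$ bits, and all but a $2^{-n}$ fraction of the strings work.

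Our masks start from a linear strong extractor. Adding a random element of its kernel $U_h$ makes $X$ close to uniform, but the seed $h$ has to be paid for with key bits. To get these bits back, we use only a subspace $V$ of $U_h$. This shortens the key and leaves an error whose Fourier transform is supported on $V^\perp\setminus U_h^\perp$. We choose the subspaces so that every Fourier coefficient is affected by only $O(n/\Delta)$ seeds. The errors for different seeds are then nearly orthogonal, and they average out because the seed is secret. In this way the seed pays for itself, except for $\log(n/\Delta)+O(1)$ bits. The lower bound exploits commutativity: a sum of $p$ masks does not reveal which of them was added last.

Several ingredients come from earlier work. The linear extractor is Trevisan's~\cite{Tre01,RRV02}, whose quantum security is due to De et al.~\cite{DPVR12}. Taking a union of subspaces whose duals rarely overlap is the idea behind the powering construction of~\cite{AGHP92}. Expanders that beat spectral bounds with the help of extractors were built in~\cite{CRVW02}, though not as abelian Cayley graphs. We use the Fourier analysis of matrix-valued functions as in~\cite{FS08}, and a smoothing operator of Datta and Renner~\cite{DR09}. In the lower bound, the slow growth of sumsets is a standard obstruction to abelian expansion~\cite{AR94}. Our test set plays the role that Hamming balls play in~\cite{FT05,NS09}, and the final random selection is in the spirit of~\cite{RT00}.

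We give two applications. The first is to entropically secure encryption by xor, including the number of public coins that it takes to shorten the key. The second is to the encryption of quantum messages by Pauli operators~\cite{AS04,DD10}. It is noted in~\cite{FS08,DD10} that the result for quantum messages implies the one for classical messages. We use a reduction in the opposite direction, so that both of our bounds carry over.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} states the bounds. They are proven in Sections~\ref{sec:upper} and~\ref{sec:lower}. Sections~\ref{sec:appI} and~\ref{sec:appII} contain the applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Terminology}

Logarithms are binary and Hilbert spaces are finite-dimensional. An expectation such as $\E_x$ is over a uniformly distributed $x$. For a Hermitian matrix $M$, we write $M_+$ for its positive part and $\|M\|_1$ for its trace norm. If $\tau$ is positive definite, we set
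\[
|M|_\tau^2=\tr\bigl(\tau^{-1/2}M\tau^{-1/2}M\bigr).
\]
We identify $\bits n$ with $\FF_2^n$, and write $U^\perp$ for the dual of a subspace $U$. A random variable $A\in\bits n$ is \emph{$\delta$-biased} if $|\E(-1)^{\alpha\cdot A}|\le\delta$ for all $\alpha\ne0$.

\subsection{Distance and Entropy Measures}

We follow~\cite{Renner05,FS08}. Let $\rho_{XB}=\sum_xP_X(x)\,|x\rangle\langle x|\otimes\rho_B^x$ be a density matrix that is classical on $X$. Its distance from uniform is
\[
d(\rho_{XB}|B)=\|\rho_{XB}-\rho_{\rm unif}\otimes\rho_B\|_1,
\]
and its collision-entropy is
\[
\Htwo(\rho_{XB}|B)=\sup_\sigma\Bigl(-\log\sum_xP_X(x)^2\,|\rho_B^x|_\sigma^2\Bigr),
\]
where $\sigma$ ranges over invertible density matrices. For any bipartite state $\rho_{MB}$, the min-entropy $\Hoo(\rho_{MB}|B)$ is the largest $t$ such that $\rho_{MB}\le2^{-t}\id\otimes\sigma$ for some density matrix $\sigma$. We have $\Hoo(\rho_{XB}|B)\le\Htwo(\rho_{XB}|B)$~\cite{Renner05}.

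\subsection{Linear Extractors}

A function $\Ext:\bits s\times\bits n\to\bits{n-u}$ is a \emph{$(t,\gamma)$-strong quantum extractor} if
\[
\E_h\,d(\rho_{\Ext(h,X)B}|B)\le\gamma
\]
whenever $\Htwo(\rho_{XB}|B)\ge t$. It is \emph{linear} if $\Ext(h,\cdot)$ is $\FF_2$-linear for every seed $h$. Its \emph{entropy loss} is $L=t-(n-u)=u-\Delta$.

We use Trevisan's extractor, with a weak design of overlap $1$ and with Reed--Solomon--Hadamard (polynomial) hashing as the one-bit extractor. Every output bit is then a parity of the input. The following is proven in~\cite{DPVR12}; see~\cite[Sect.~III\,A]{MPS12} for this instantiation.

\begin{theorem}[\cite{DPVR12,MPS12}]\label{thm:trevisan}
For $n\ge2$, $1\le n'\le n$ and $0<\gamma\le\frac12$, there is a linear function $\Ext:\bits s\times\bits n\to\bits{n'}$ with $s=O(\log n\,\log^2(n/\gamma))$, computable in time polynomial in $n$ and $\log(1/\gamma)$, such that $\E_h\,d(\rho_{\Ext(h,X)B}|B)\le\gamma$ whenever $\Hoo(\rho_{XB}|B)\ge n'+4\log(n'/\gamma)+O(1)$.
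\end{theorem}

A standard smoothing argument, given in Appendix~\ref{app:H2}, replaces min-entropy by collision-entropy.

\begin{lemma}\label{lem:H2}
For $n\ge2$, $0\le t\le n$ and $0<\gamma\le\frac12$, there is an efficiently computable linear $(t,\gamma)$-strong quantum extractor with seed length $O(\log n\,\log^2(n/\gamma))$ and entropy loss $0\le L=O(\log(n/\gamma))$.
\end{lemma}

\section{The New Bounds on the Key Length}\label{sec:main}

\begin{definition}
Let $G$ be a finite abelian group, $n=\log|G|$ and $0\le t\le n$. A \emph{mask} is a function $a:\K\to G$, and its \emph{key length} is $\ell=\log|\K|$. Let $K$ be uniform over $\K$ and independent of everything else. We call $a$ a \emph{$(t,\eps)$-quantum mask} if
\[
d(\rho_{(X+a(K))B}|B)\le\eps\qquad\text{whenever }\Htwo(\rho_{XB}|B)\ge t.
\]
We call it a \emph{$(t,\eps)$-classical mask} if $X+a(K)$ has $L_1$-distance at most $\eps$ from uniform whenever $\max_xP_X(x)\le2^{-t}$.
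\end{definition}

Every quantum mask is a classical mask. Unless stated otherwise, $G=\bits n$. Our main theorem is the following.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for $n\ge2$, $t\ge0$, $0<\eps\le\frac12$ and $\Delta\ge C\log n\,\log^2(n/\eps)$, there is a $(t,\eps)$-quantum mask on $\bits n$ with key length
\[
\ell\le\Lambda+\log(n/\Lambda)+9.
\]
The mask is computable in polynomial time from a fixed string of at most $5n$ bits. A uniformly random string yields such a mask except with probability $2^{-n}$.
\end{theorem}

The string may be public, and $\rho_{XB}$ may depend on it. The bound is optimal up to the additive constant.

\begin{theorem}\label{thm:lower}
Let $G$ be any finite abelian group and $n=\log|G|$. If $\Delta\ge1$, $0<\eps\le2^{-14}$ and $\Lambda\le n$, then every $(t,\eps)$-classical mask on $G$ has key length
\[
\ell\ge\Lambda+\log(n/\Lambda)-31.
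\]
\end{theorem}

Theorem~\ref{thm:upper} follows by applying the next theorem to the extractor of Lemma~\ref{lem:H2}. Linear extractors with shorter seeds would widen its range.

\begin{theorem}\label{thm:compiler}
Let $t\ge0$ and $0<\eps\le\frac12$. Let $\Ext$ be a linear $(t,2^{-8}\eps^2)$-strong quantum extractor on $n$ bits, with seed length $s$ and entropy loss $L\ge0$, such that
\[
s+L+\log(n/\eps)\le\Delta/20.
\]
Then the conclusion of Theorem~\ref{thm:upper} holds, where the running time counts an evaluation of $\Ext$ as one step.
\end{theorem}

Outside the range of Theorem~\ref{thm:upper}, we have $\Lambda=O(\log^3(n/\eps))$. There, a random $2^{-\Lambda/2}$-biased set and the theorem of~\cite{FS08} give key length $\Lambda+\log n+O(1)$, which exceeds the lower bound by $\log\Lambda+O(1)$. Hence, for all parameters of Theorem~\ref{thm:lower}, the optimal key length on $\bits n$ is now known to within $O(\log\log(n/\eps))$ bits.

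Removing the condition on $\Delta$ altogether would settle the coding problem mentioned in the introduction. Indeed, taking $X$ uniform on a hyperplane shows that an $(n-1,\eps)$-classical mask is $\eps$-biased, and by~\cite{FS08} the converse holds up to a factor $\sqrt2$ in $\eps$.

\section{The Proof of the Upper Bound}\label{sec:upper}

We first collect some facts about matrix-valued functions. The mask is defined in Section~\ref{sec:mask} and analyzed in Section~\ref{sec:analysis}. From now on, $D=2^\Delta$.

\subsection{Matrix-Valued Functions}

For a function $F$ from $\bits n$ to Hermitian matrices, let
\[
\|F\|_1=\E_x\|F(x)\|_1\qquad\text{and}\qquad\|F\|_\tau^2=\E_x|F(x)|_\tau^2.
\]
The second norm comes from the inner product
\[
\langle F,F'\rangle_\tau=\E_x\tr\bigl(\tau^{-1/2}F(x)\tau^{-1/2}F'(x)\bigr).
\]
Inequalities between functions are meant pointwise. We use three facts:
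\begin{align}
&\|F\|_1\le\sqrt{\tr\tau}\;\|F\|_\tau\,; \label{eq:12}\\
&\|F\|_\tau\le\|F\|_\sigma\quad\text{if }\tau\ge\sigma>0\,; \label{eq:mono}\\
&\langle F,F'\rangle_\tau\ge0\ \text{ if }F,F'\ge0,\qquad\|F\|_\tau^2\le\|F\|_1\ \text{ if }0\le F\le\tau. \label{eq:pos}
\end{align}
The first is~\cite[Lemma~5.1.3]{Renner05} together with Jensen's inequality. The others hold because $\tau^{-1/2}\le\sigma^{-1/2}$, and because a product of two positive semi-definite matrices has non-negative trace.

With $\hat F(\alpha)=\E_x(-1)^{\alpha\cdot x}F(x)$, Parseval's identity reads $\|F\|_\tau^2=\sum_\alpha|\hat F(\alpha)|_\tau^2$. For a subspace $U$, let
\[
\Pi_UF(x)=\E_{v\in U}F(x\oplus v).
\]
This operator keeps the Fourier coefficients in $U^\perp$ and deletes the others. It is an orthogonal projection for $\langle\cdot,\cdot\rangle_\tau$, and it does not increase $\|\cdot\|_1$.

We represent a state $\rho_{XB}$ by the function $F(x)=2^nP_X(x)\rho_B^x$. Then $\E_xF(x)=\rho_B$ and $d(\rho_{XB}|B)=\|F-\rho_B\|_1$. Masking with a uniform element of $U$ turns $F$ into $\Pi_UF$. If $\Htwo(\rho_{XB}|B)\ge t$, then there is an invertible density matrix $\sigma$ with
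\begin{equation}\label{eq:sigma}
\|F\|_\sigma^2\le2D.
\end{equation}

The next lemma removes the cosets of $U$ on which $F$ is too large. It is essential for us that this does not increase $\|F\|_\tau$. The proof, in Appendix~\ref{app:trim}, uses the operator of~\cite{DR09}.

\begin{lemma}\label{lem:trim}
Let $F\ge0$ with $\|F\|_1=1$, let $U$ be a subspace, let $\tau>0$, and set $\eta=\E_x\tr(\Pi_UF(x)-\tau)_+$. Then there is $F'\ge0$ with
\[
\Pi_UF'\le\tau,\qquad\|F'\|_\tau\le\|F\|_\tau,\qquad\|F'\|_1\le1,\qquad\|F-F'\|_1\le\sqrt{8\eta}.
\]
\end{lemma}

\subsection{The Mask}\label{sec:mask}

Let $\Ext$ be as in Theorem~\ref{thm:compiler}, with output length $n-u$, so that $u=\Delta+L$. Set
\[
k=\lceil4n/u\rceil\qquad\text{and}\qquad\ell=\lceil\Lambda+\log k\rceil+5.
\]
Write $b=\Delta/20$. The hypothesis gives $\log(n/\eps)\le b$, and hence $\Delta>100$ and $\Lambda\le1.1\Delta$. Since $k\le5n/u\le5n/\Delta$, it follows that
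\[
\ell\le\Lambda+\log(n/\Lambda)+9\qquad\text{and}\qquad\ell-\Delta\le2\log(n/\eps)\le2b.
\]
By appending unused bits to the seed, we may therefore assume that $\ell-u\le s\le2b$. Now set
\[
j=\lceil L+\log u\rceil\qquad\text{and}\qquad r=s+j+u-\ell.
\]
Then $j\le b$ and $j\le r\le s+j+L\le4b$. In particular,
\begin{equation}\label{eq:room}
s+j+r+1\le u/2.
\end{equation}

\paragraph{The kernels.}
If $\Ext(h,\cdot)$ is surjective, let $U_h$ be its kernel. Otherwise, let $U_h$ be a fixed subspace of dimension $u$. Let $\FF=\FF_{2^u}$, and fix $\FF_2$-linear bijections $\iota_h:\FF\to U_h$.

\paragraph{The subspaces.}
Write $v\in\FF$ as a string of $u$ bits and cut it into blocks $v_0,v_1,\ldots$ of $r$ bits, padding the last block with zeros. Regard the blocks as elements of $\FF_{2^r}$. For $g$ in a fixed set of $2^j$ elements of $\FF_{2^r}$, let
\[
W_g=\Bigl\{v\in\FF:\ \sum_iv_ig^i=0\Bigr\}.
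\]
This is an $\FF_2$-subspace of dimension $u-r$, and a non-zero $v$ lies in $W_g$ for at most $u$ values of $g$. By~\eqref{eq:room}, the blocks $v_0$ and $v_1$ are not padded. So $W_g\cap W_{g'}$ has codimension $2r$ for $g\ne g'$, which means that $W_g+W_{g'}=\FF$.

Let $\Theta$ be a polynomial over $\FF$ of degree less than $k$. Its $ku\le5n$ bits form the public string. Regard the seeds $h$ as distinct elements of $\FF$. Put $\theta_h=\Theta(h)$ if this value is non-zero, and $\theta_h=1$ otherwise. Finally, let
\[
V_{h,g}=\iota_h(\theta_hW_g)\subseteq U_h.
\]

\paragraph{The key.}
A key is a triple $(h,g,v)$ with $v\in W_g$, and the mask is $a(h,g,v)=\iota_h(\theta_hv)$. Since $v$ is determined by $g$ and the blocks $v_1,v_2,\ldots$, a key consists of $s+j+u-r=\ell$ bits. Linear algebra computes the mask in polynomial time.

Note that any non-zero $\alpha\in V_{h,g}^\perp$ witnesses a bias of at least $2^{-s-j}\ge D^{-3/20}$. The bound $\delta\sqrt D$ of~\cite{FS08} is therefore trivial for this mask. What replaces small bias is the following property.

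\begin{lemma}\label{lem:overlap}
Except with probability $2^{-n}$ over a uniformly random $\Theta$, every $\alpha\in\bits n$ lies in $V_{h,g}^\perp\setminus U_h^\perp$ for fewer than $k$ pairs $(h,g)$.
\end{lemma}

\begin{proof}
Fix $\alpha$, and let $h$ be such that $\alpha\notin U_h^\perp$. For $\theta\in\FF$, consider the functional $\varphi_\theta(v)=\alpha\cdot\iota_h(\theta v)$. The map $\theta\mapsto\varphi_\theta$ is linear, and $\varphi_\theta\ne0$ for $\theta\ne0$, so this map is injective. We have $\alpha\in V_{h,g}^\perp$ exactly when $\varphi_{\theta_h}$ vanishes on $W_g$. Since $W_g+W_{g'}=\FF$, this happens for at most one $g$.

There are $2^r$ functionals that vanish on a given $W_g$, and $\theta_h$ takes each value with probability at most $2^{1-u}$. So the seed $h$ contributes a pair with probability at most $2^{j+r+1-u}$. Any $k$ of the $\theta_h$ are independent. By~\eqref{eq:room}, the probability that some $\alpha$ has $k$ contributing seeds is at most
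\[
2^n\bigl(2^s\cdot2^{j+r+1-u}\bigr)^k\le2^{n-ku/2}\le2^{-n}.\tag*{\qed}
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compiler}}\label{sec:analysis}

Fix $\Theta$ as in Lemma~\ref{lem:overlap}. Let $\Htwo(\rho_{XB}|B)\ge t$, and let $F$ and $\sigma$ be as in~\eqref{eq:sigma}. Put $\tau=\sigma+\rho_B$. Then $\tr\tau=2$, and $\|F\|_\tau^2\le2D$ by~\eqref{eq:mono}. We have to show that
\[
\bigl\|\E_{h,g}\Pi_{V_{h,g}}F-\rho_B\bigr\|_1\le\eps.
\]

Let $\gamma_h=\|\Pi_{U_h}F-\rho_B\|_1$. If $\Ext(h,\cdot)$ is surjective, then its values correspond to the cosets of $U_h$, and $\gamma_h=d(\rho_{\Ext(h,X)B}|B)$. If it is not, then the latter distance is at least $1$, while $\gamma_h\le2$. Hence
\begin{equation}\label{eq:gamma}
\E_h\gamma_h\le2\cdot2^{-8}\eps^2=\eps^2/128.
\end{equation}
Since $\tau\ge\rho_B$, and $\Pi_{U_h}F-\rho_B$ has average trace zero,
\[
\E_x\tr(\Pi_{U_h}F(x)-\tau)_+\le\E_x\tr(\Pi_{U_h}F(x)-\rho_B)_+=\gamma_h/2.
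\]
Lemma~\ref{lem:trim} and~\eqref{eq:pos} now give functions $F_h\ge0$ with
\begin{equation}\label{eq:Fh}
\|F-F_h\|_1\le2\sqrt{\gamma_h},\qquad\|F_h\|_\tau^2\le2D,\qquad\|\Pi_{U_h}F_h\|_\tau^2\le1.
\end{equation}

Write $Z_{h,g}=(\Pi_{V_{h,g}}-\Pi_{U_h})F_h$ and $Z=\E_{h,g}Z_{h,g}$. Then
\begin{equation}\label{eq:split}
\begin{split}
\E_{h,g}\Pi_{V_{h,g}}F-\rho_B={}&\E_h(\Pi_{U_h}F-\rho_B)\\
&+\E_{h,g}(\Pi_{V_{h,g}}-\Pi_{U_h})(F-F_h)+Z.
\end{split}
\end{equation}
By~\eqref{eq:gamma}, the first term has $L_1$-norm at most $\eps/128$. By~\eqref{eq:gamma}, \eqref{eq:Fh} and Jensen's inequality, the second has $L_1$-norm at most $4\,\E_h\sqrt{\gamma_h}\le0.36\,\eps$.

To bound $Z$, we first consider a fixed $h$. Let $c(v)=\langle F_h,F_h(\cdot\oplus v)\rangle_\tau$, which is non-negative by~\eqref{eq:pos}. For every subspace $V$,
\[
\|\Pi_VF_h\|_\tau^2=\frac1{|V|}\sum_{v\in V}c(v).
\]
A non-zero $v\in U_h$ lies in $V_{h,g}$ for at most a fraction $u2^{-j}\le2^{-L}$ of the $g$. Also, $Z_{h,g}$ is an orthogonal projection of $\Pi_{V_{h,g}}F_h$. Therefore, by~\eqref{eq:Fh},
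\begin{align*}
\E_g\|Z_{h,g}\|_\tau^2
&\le2^{r-u}\Bigl(c(0)+2^{-L}\sum_{v\in U_h}c(v)\Bigr)\\
&=2^{r-u}\bigl(\|F_h\|_\tau^2+D\,\|\Pi_{U_h}F_h\|_\tau^2\bigr)\le3D\cdot2^{r-u}.
\end{align*}

We now average over the seeds. Whatever $F_h$ is, the Fourier transform of $Z_{h,g}$ is supported on $V_{h,g}^\perp\setminus U_h^\perp$. By Lemma~\ref{lem:overlap}, for each $\alpha$ fewer than $k$ of the matrices $\hat Z_{h,g}(\alpha)$ are non-zero. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{align*}
\|Z\|_\tau^2&=2^{-2(s+j)}\sum_\alpha\Bigl|\sum_{h,g}\hat Z_{h,g}(\alpha)\Bigr|_\tau^2
\le k\,2^{-(s+j)}\,\E_{h,g}\|Z_{h,g}\|_\tau^2\\
&\le3kD\cdot2^{r-u-s-j}=3kD\cdot2^{-\ell}\le3\eps^2/32.
\end{align*}
By~\eqref{eq:12}, $\|Z\|_1\le\sqrt{6/32}\,\eps\le0.44\,\eps$. The three terms in~\eqref{eq:split} thus add up to less than $\eps$. \qed

\section{The Proof of the Lower Bound}\label{sec:lower}

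Let $a:\K\to G$ be a mask with $m=|\K|$ keys. For a real function $f$ on $G$, let
\[
Tf(y)=\E_Kf(y-a(K)).
\]
For $S\subseteq G$, we write $1_S$ for its indicator function and $\mu(S)=|S|/|G|$ for its density. We first find a small set that the mask spreads poorly. We then assemble many translates of it into a set of density about $1/D$.

\subsection{A Set That Spreads Poorly}

\begin{lemma}\label{lem:popular}
For every integer $p$ with $1\le p\le m/2+1$, there is a non-empty $S\subseteq G$ with $|S|\le\binom{m+p-2}{p-1}$ such that, for $x$ uniform in $S$ and an independent key $K$,
\[
\Pr\Bigl[T1_S(x+a(K))\ge\frac p{4m}\Bigr]\ge\frac12.
\]
\end{lemma}

\begin{proof}
Let $K_1,\ldots,K_p$ be independent uniform keys. Put $X_0=\sum_{i<p}a(K_i)$ and $Y=X_0+a(K_p)$, and let $\psi$ be the distribution of $X_0$. As $G$ is abelian, $\psi$ is supported on at most $\binom{m+p-2}{p-1}$ points.

Call an index $i$ \emph{rich} if at least $p/4$ keys $\kappa$ satisfy
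\[
\psi(Y-a(\kappa))\ge\psi(Y-a(K_i)),
\]
and \emph{poor} otherwise. Applying this definition to a poor index with the smallest value of $\psi(Y-a(K_i))$ shows that the poor indices carry fewer than $p/4$ distinct keys. The expected number of indices whose key repeats an earlier one is at most $p(p-1)/(2m)\le p/4$. So the expected number of poor indices is at most $p/2$. Since $Y$ is symmetric in $K_1,\ldots,K_p$, the index $p$ is rich with probability at least $\frac12$.

Given the keys, choose $\lambda$ uniformly in $(0,\psi(X_0)]$, and let $S_\lambda=\{x:\psi(x)\ge\lambda\}$. Conditioned on $\lambda$, the point $X_0$ is uniform in $S_\lambda$, and $K_p$ is uniform and independent of it. If $p$ is rich, then $T1_{S_\lambda}(Y)\ge p/(4m)$. Hence $S=S_\lambda$ works for some value of $\lambda$. \qed
\end{proof}

\subsection{From a Small Set to a Dense Source}

\begin{lemma}\label{lem:dense}
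Let $a$ be a $(t,\eps)$-classical mask with $\Delta\ge1$ and $0<\eps\le2^{-14}$. Let $p$ be an integer with $1\le p\le m/2+1$ and $\binom{m+p-2}{p-1}\le\frac p{16m}|G|$. Then $m\ge2^{\Lambda-27}p$.
\end{lemma}

\begin{proof}
We first note that every $R\subseteq G$ satisfies
\begin{equation}\label{eq:allsets}
\E_y\bigl|T1_R(y)-\mu(R)\bigr|\le\eps\bigl(\mu(R)+2/D\bigr).
\end{equation}
Indeed, $f=\frac121_R+1/D$ takes values in $[0,1]$ and has mean at least $1/D$. So the distribution proportional to $f$ has all probabilities at most $2^{-t}$, and~\eqref{eq:allsets} is the security of the mask for this distribution.

Let $S$ be as in Lemma~\ref{lem:popular} and put $w_0=p/(8m)$, so that $\mu(S)\le w_0/2\le\frac18$. Let $J=\lfloor1/(8\mu(S))\rfloor$. Then $\frac1{16}\le J\mu(S)\le\frac18$. For independent uniform $z_1,\ldots,z_J\in G$, define the disjoint cells
\[
C_i=(S+z_i)\setminus\bigcup_{i'\ne i}(S+z_{i'}),
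\]
and let $w_i(y)=T1_{C_i}(y)$. Call $i$ \emph{heavy at $y$} if $w_i(y)\ge w_0$. Let $W(y)\le1$ be the sum of $w_i(y)$ over the indices that are heavy at $y$. By symmetry between the cells,
\[
\E_{z,y}W(y)=J\mu(S)\cdot\Pr\bigl[x\in C_1\text{ and }w_1(x+a(K))\ge w_0\bigr],
\]
where $x$ is uniform in $S+z_1$.

With probability at least $\frac12$, the point $y=x+a(K)$ has $T1_{S+z_1}(y)\ge2w_0$. Fix $z_1$, $x$ and $K$ for which this holds. Each point of $S+z_1$ is covered by another translate with probability at most $\frac18$. So $x\notin C_1$ with probability at most $\frac18$, and by Markov's inequality $w_1(y)<\frac12T1_{S+z_1}(y)$ with probability at most $\frac14$. It follows that $\E_{z,y}W(y)\ge\frac1{16}\cdot\frac12\cdot\frac58$. We fix $z_1,\ldots,z_J$ such that
\begin{equation}\label{eq:W}
\E_yW(y)\ge1/64.
\end{equation}

Now let $\xi_1,\ldots,\xi_J$ be independent bits, each equal to $1$ with probability $1/D$. Let $R$ be the union of the cells $C_i$ with $\xi_i=1$. Fix $y$, and abbreviate $w_i=w_i(y)$ and $W=W(y)$. Then
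\[
T1_R(y)-\mu(R)=\sum_i\xi_i\beta_i,\qquad\text{where }\beta_i=w_i-\mu(C_i),
\]
and $\beta_i\ge w_i/2$ if $i$ is heavy. Let $\xi'$ be an independent copy of $\xi$. The differences $\xi_i-\xi_i'$ are distributed as independent uniform signs times independent bits $\eta_i$ of mean $q=\frac2D(1-\frac1D)\ge\frac1D$. By the triangle inequality and Khintchine's inequality with constant $1/\sqrt2$~\cite{Sza76},
\begin{equation}\label{eq:khin}
\E_\xi\Bigl|\sum_i\xi_i\beta_i\Bigr|\ge\frac12\,\E\Bigl|\sum_i(\xi_i-\xi_i')\beta_i\Bigr|\ge\frac\zeta6,
\end{equation}
where $\zeta=\E Q$ and $Q=(\sum_{i\text{ heavy}}\eta_iw_i^2)^{1/2}$.

For a heavy $i$ we have $\E[Q\mid\eta_i=1]\le w_i+\zeta$. So, if $W>0$, Jensen's inequality gives
\[
\zeta=\sum_{i\text{ heavy}}q\,w_i^2\,\E\bigl[1/Q\bigm|\eta_i=1\bigr]
\ge q\sum_{i\text{ heavy}}\frac{w_i^2}{w_i+\zeta}
\ge\frac WD\cdot\frac{w_0}{w_0+\zeta}.
\]
Distinguishing the cases $\zeta\le w_0$ and $\zeta>w_0$, and using $W\le1$, we obtain
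\[
\zeta\ge\frac W{2D}\min\bigl\{1,\sqrt{w_0D}\bigr\}.
\]
This is also true if $W=0$.

Finally, average~\eqref{eq:allsets} over $\xi$ and use $\E_\xi\mu(R)\le1/D$. Together with~\eqref{eq:W} and~\eqref{eq:khin}, this yields
\[
\frac{3\eps}D\ge\frac1{768\,D}\min\bigl\{1,\sqrt{w_0D}\bigr\}.
\]
The minimum is thus at most $2^{12}\eps<1$. Hence $w_0D\le2^{24}\eps^2$, which is the claim. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\nu=n/\Lambda\ge1$, and note that $\Lambda\ge29$. Suppose that $m<2^{\Lambda-31}\nu$. Since $2^x/x$ is increasing for $x\ge2$, we have $2^\Lambda\nu\le2^n$, and so $m\le|G|/16$. Lemma~\ref{lem:dense} with $p=1$ then gives $m\ge2^{\Lambda-27}$. This forces $\nu>16$.

Let $p=\min\{\lfloor\nu/8\rfloor,\lfloor m/2\rfloor+1\}$. Then $p\ge\nu/16$ or $p>m/2$, and in both cases $m/p\le2^\Lambda$. Therefore
\[
\binom{m+p-2}{p-1}\le\binom{m+p}p\le\bigl(e(1+m/p)\bigr)^p\le2^{2\Lambda p}\le2^{n/4},
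\]
whereas $\frac p{16m}|G|\ge2^{n-\Lambda-4}\ge2^{n/2}$. So Lemma~\ref{lem:dense} applies and gives $m\ge2^{\Lambda-27}p$. If $p>m/2$, this is impossible because $\Lambda\ge29$. If $p\ge\nu/16$, it contradicts our assumption on $m$. \qed

\section{Application I: Entropic Security}\label{sec:appI}

In the terminology of~\cite{FS08}, a cipher is \emph{$(t,\eps)$-quantum-indistinguishable} if there is a fixed random variable $C'$ such that the ciphertext $C$ satisfies
\[
\|\rho_{CB}-\rho_{C'}\otimes\rho_B\|_1\le\eps
\]
for every message $X$ with $\Htwo(\rho_{XB}|B)\ge t$. This notion is equivalent to entropic security up to small changes in the parameters~\cite{DS05tcc,DD10}.

An \emph{xor cipher} encrypts $X$ as $X\oplus a(K)$. If $a$ is a $(t,\eps)$-quantum mask, the cipher is $(t,\eps)$-quantum-indistinguishable. Conversely, suppose that the cipher has this property. A uniform message gives a uniform ciphertext, so $C'$ is $\eps$-close to uniform and $a$ is a $(t,2\eps)$-classical mask. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus give the following.

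\begin{corollary}
Let $0<\eps\le2^{-15}$, $\Lambda\le n$ and $\Delta\ge C\log n\,\log^2(n/\eps)$. The shortest key of a $(t,\eps)$-quantum-indistinguishable xor cipher for $n$-bit messages has length $\Lambda+\log(n/\Lambda)\pm O(1)$.
\end{corollary}

Ciphers that take a step in an expander graph need only $\Lambda+O(1)$ key bits~\cite{DS05tcc}, and such spectral constructions are secure against quantum attackers~\cite{BFSS14}. By Theorem~\ref{thm:lower}, no abelian group operation can achieve this when $n/\Lambda$ is unbounded.

The extractor of~\cite{FS08} also allows public coins: the ciphertext is $(I,X\oplus a_I(K))$, with $I$ uniform in a set $\mathcal I$. Discarding $I$ from the ciphertext leaves an xor cipher with key $(I,K)$. So the lower bound limits the trade-off between the two resources.

\begin{corollary}
Let $\Delta\ge1$, $0<\eps\le2^{-15}$ and $\Lambda\le n$. If such a cipher is $(t,\eps)$-quantum-indistinguishable, then
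\[
\log|\mathcal I|+\log|\K|\ge\Lambda+\log(n/\Lambda)-33.
\]
In particular, a key of $\Lambda+O(1)$ bits requires $\log(n/\Lambda)-O(1)$ public coins.
\end{corollary}

\section{Application II: Encrypting Quantum Messages}\label{sec:appII}

Let $M$ be a register of $n$ qubits, possibly entangled with the attacker's register $B$. For $x\in\bits{2n}$, let $\mathcal W_x$ denote conjugation of $M$ by the Pauli operator with label $x$. These maps satisfy
\[
\mathcal W_x\mathcal W_y=\mathcal W_{x\oplus y}\qquad\text{and}\qquad\E_x\mathcal W_x(\rho_{MB})=2^{-n}\id\otimes\rho_B.
\]
A function $a:\K\to\bits{2n}$ defines the length-preserving \emph{Pauli cipher} $\mathcal E=\E_K\mathcal W_{a(K)}$. For $-n\le t\le n$, Desrosiers and Dupuis~\cite{DD10} call $\mathcal E$ \emph{$(t,\eps)$-indistinguishable} if there is a state $\Omega$ with
\[
\|\mathcal E(\rho_{MB})-\Omega\otimes\rho_B\|_1\le\eps\qquad\text{whenever }\Hoo(\rho_{MB}|B)\ge t.
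\]
They show that a $2^{-\Lambda/2}$-biased $a$ suffices, where again $\Lambda=n-t+2\log(1/\eps)$. The ensemble used in superdense coding relates this problem to arbitrary masks.

\begin{lemma}\label{lem:pauli}
If $a$ is an $(n+t,\eps)$-quantum mask on $\bits{2n}$, then $\mathcal E$ is $(t,\eps)$-indistinguishable. If $\mathcal E$ is $(t,\eps)$-indistinguishable, then $a$ is an $(n+t,2\eps)$-classical mask.
\end{lemma}

\begin{proof}
Let $\rho=\rho_{MB}\le2^{-t}\id\otimes\sigma$. Take $X$ uniform in $\bits{2n}$, and give the attacker the whole state $\mathcal W_X(\rho)$. This situation is represented by the function $F(x)=\mathcal W_x(\rho)$, which satisfies $F\le2^{n-t}(2^{-n}\id\otimes\sigma)$. So her min-entropy in $X$ is at least $2n-(n-t)=n+t$. Masking turns $F$ into $y\mapsto\mathcal W_y(\mathcal E(\rho))$. The mean of $F$ is $2^{-n}\id\otimes\rho_B$, which is invariant under every $\mathcal W_y$. Hence the distance of $X\oplus a(K)$ from uniform equals $\|\mathcal E(\rho)-2^{-n}\id\otimes\rho_B\|_1$. This proves the first claim.

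For the second claim, let $\Phi$ be a maximally entangled state of $M$ and an $n$-qubit register $B$. The states $\Phi_x=\mathcal W_x(\Phi)$ are pure and mutually orthogonal. If $\max_xP_X(x)\le2^{-n-t}$, then $\rho=\sum_xP_X(x)\Phi_x$ satisfies $\rho\le2^{-t}\id\otimes2^{-n}\id$, and $\rho_B=2^{-n}\id$. So
\[
\mathcal E(\rho)=\sum_yP_{X\oplus a(K)}(y)\,\Phi_y
\]
is $\eps$-close to $\Omega\otimes2^{-n}\id$. The same holds when $X$ is uniform, and the triangle inequality gives the claim. \qed
\end{proof}

The masks in Lemma~\ref{lem:pauli} have entropy deficiency $2n-(n+t)=n-t$, so our bounds apply with the same $\Lambda$.

\begin{theorem}
Let $0<\eps\le2^{-15}$, $\Lambda\le2n$ and $n-t\ge C\log(2n)\log^2(2n/\eps)$. The shortest key of a $(t,\eps)$-indistinguishable Pauli cipher for $n$ qubits has length $\Lambda+\log(2n/\Lambda)\pm O(1)$. For the lower bound, the last condition can be relaxed to $n-t\ge1$.
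\end{theorem}

\section{Conclusion}

For small error and at least polylogarithmic entropy deficiency, we determined the key length of xor masking up to an additive constant. In this range, quantum side information costs at most a constant number of extra key bits, and the optimum is attained by masks of large bias. Two questions remain. The first is whether the polynomial $\Theta$ in Lemma~\ref{lem:overlap} can be found deterministically in polynomial time. The second is whether the lower bound is also attained for constant $\eps$ and smaller $\Delta$, where our bounds differ by $\log\Lambda+O(1)$ bits.

\appendix

\section{Proof of Lemma~\ref{lem:trim}}\label{app:trim}

Define
\[
N(x)=(\Pi_UF(x)-\tau)_+,\qquad\Gamma(x)=\tau^{1/2}(\tau+N(x))^{-1/2},\qquad F'=\Gamma F\Gamma^\dagger.
\]
Both $N$ and $\Gamma$ are constant on the cosets of $U$, and $\Pi_UF\le\tau+N$. Hence
\[
\Pi_UF'=\Gamma(\Pi_UF)\Gamma^\dagger\le\Gamma(\tau+N)\Gamma^\dagger=\tau.
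\]
Also $\Gamma^\dagger\Gamma\le\id$, so $\|F'\|_1\le1$.

Let $A=\tau^{1/4}(\tau+N)^{-1/2}\tau^{1/4}$. Operator monotonicity of the square root gives $0\le A\le\id$. Since
\[
\tau^{-1/4}F'\tau^{-1/4}=A\,(\tau^{-1/4}F\tau^{-1/4})\,A,
\]
we get $\|F'\|_\tau\le\|F\|_\tau$.

For the last claim, let $Y=2\cdot\id-\Gamma-\Gamma^\dagger$, so that $Y\ge(\id-\Gamma)^\dagger(\id-\Gamma)\ge0$. Write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. As $Y$ is constant on cosets,
\begin{align*}
\E_x\|(\id-\Gamma)F^{1/2}\|_2^2
&\le\E_x\tr(YF)=\E_x\tr(Y\,\Pi_UF)\le\E_x\tr\bigl(Y(\tau+N)\bigr)\\
&=2\,\E_x\bigl[\tr(\tau+N)-\tr\bigl(\tau^{1/2}(\tau+N)^{1/2}\bigr)\bigr]\le2\eta.
\end{align*}
Now $F-F'=(\id-\Gamma)F+\Gamma F(\id-\Gamma)^\dagger$. By the H\"older and Cauchy--Schwarz inequalities,
\[
\|F-F'\|_1\le2\,\E_x\bigl[\|(\id-\Gamma)F^{1/2}\|_2\,\|F^{1/2}\|_2\bigr]\le2\sqrt{2\eta}.\tag*{\qed}
\]

\section{Proof of Lemma~\ref{lem:H2}}\label{app:H2}

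Let $t'=t-2\log(1/\gamma)-9$. Take the extractor of Theorem~\ref{thm:trevisan} with error $\gamma/2$ and with the largest output length that the theorem allows for min-entropy $t'$. Its entropy loss with respect to $t$ is $O(\log(n/\gamma))$. If no positive output length is allowed, then $t=O(\log(n/\gamma))$, and the extractor with empty output will do.

Let $\Htwo(\rho_{XB}|B)\ge t$, let $F$ and $\sigma$ be as in~\eqref{eq:sigma}, and put $\lambda=2^8D/\gamma^2$. Let $P$ be the projector onto the support of $(F(x)-\lambda\sigma)_+$. By the Cauchy--Schwarz inequality,
\[
\tr(PF(x))\le\sqrt{\tr(P\sigma^{1/2}P\sigma^{1/2})}\;|F(x)|_\sigma\le\sqrt{\tr(P\sigma)}\;|F(x)|_\sigma.
\]
Therefore
\[
\tr(F(x)-\lambda\sigma)_+\le\sqrt{\tr(P\sigma)}\;|F(x)|_\sigma-\lambda\tr(P\sigma)\le\frac{|F(x)|_\sigma^2}{4\lambda}.
\]
Apply Lemma~\ref{lem:trim} with $U=\{0\}$ and $\tau=\lambda\sigma$, so that $\eta\le D/(2\lambda)$. We obtain $F'\le\lambda\sigma$ with $\|F-F'\|_1\le\gamma/8$.

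The function $F''=F'+(1-\|F'\|_1)\sigma$ represents a normalized state. It satisfies $\|F-F''\|_1\le\gamma/4$ and $F''\le2\lambda\sigma$, so this state has min-entropy at least $n-\log(2\lambda)=t'$. The extractor has error at most $\gamma/2$ on $F''$. Replacing $F''$ by $F$ changes the error by at most $2\|F-F''\|_1\le\gamma/2$. \qed

\end{document}
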